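# Sketch More, Err Less? Sharp Limits on the Statistical Gain of Input and Output Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate kernel methods for structured prediction can be made scalable by sketching their input and output feature maps. Existing guarantees treat both sketches as sources of error, although sketched estimators sometimes beat the exact one. We determine how large this advantage can be for Gaussian sketches, against optimally tuned ridge regression on the same problem. Output sketching obeys a square-root law: it cannot bring the excess risk of any linear smoother from $d/n$, with $d\ge1$, below order $\sqrt d/n$. For input sketching, output sketching and their combination, we find up to constants the largest ridge risk compatible with a given sketched risk, at every level from order $\log n/n$ to the minimax rate. Explicit problems attain the three bounds. With input capacity exponent $\gamma$, the largest gain is $n^{\gamma/4}$, up to logarithms, for the input sketch, and $n^{\gamma/(2+2\gamma)}$ for the output sketch or for both.

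## 1 INTRODUCTION

Surrogate methods predict a structured object by estimating its conditional mean in a feature space, then decoding that estimate (Ciliberto et al., 2020). Input Output Kernel Regression (IOKR; Brouard et al., 2016) performs the first step by ridge regression. To reduce its cost, El Ahmad et al. (2024) project the inputs, the outputs, or both onto random subspaces spanned by the data. The resulting estimators are called SIOKR, ISOKR and SISOKR.

Their analysis bounds the error by a ridge term plus one term for each sketch. Related guarantees give sketch sizes that preserve minimax rates (Rudi et al., 2015; Yang et al., 2017; Lin and Cevher, 2020; Meanti et al., 2023; Wang and Wang, 2026). A projection also removes noise, however, and in the synthetic experiment of El Ahmad et al., SISOKR has a smaller test error than IOKR for some sketch sizes. Brogat-Motte et al. (2022) study a similar effect for a learned output projection, by comparing upper bounds.

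This raises the question of how far the risk of SISOKR can fall below that of IOKR on a given problem. Minimax lower bounds do not answer it, since they concern only the hardest problems. Comparisons with ridge regression on individual problems exist for principal component regression (Dhillon et al., 2013) and gradient descent (Wu et al., 2025). We give sharp ones for Gaussian sketches:

- We prove a square-root law for output sketching, valid for every linear smoother.
- We bound the risks of SIOKR, ISOKR and SISOKR from below in terms of the tuned IOKR risk, for all penalties and sketch sizes.
- We construct problems that attain these bounds at every risk level. Each sketch can beat tuned ridge regression by a polynomial factor, and at small risks the pair does better than either alone.

**Notations.** The kernels have feature maps $\psi_X,\psi_Y$ with values in separable Hilbert spaces $\mathcal H_X,\mathcal H_Y$. We write $C=\mathbb E[\psi_X(x)\otimes\psi_X(x)]$, $\hat C$ for its empirical version, and $C_t=C+tI$, $\hat C_t=\hat C+tI$. We set
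$$N_1(t)=\operatorname{Tr}(CC_t^{-1}),\quad N_2(t)=\operatorname{Tr}(C^2C_t^{-2}),\quad \lambda_0=\frac{200\log n}{n},\quad \varepsilon_n=n^{-1/(1+\gamma)}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on the parameters $Q,\sigma$ introduced below. Throughout, $n\ge n_0(\gamma,\sigma)$.

## 2 BACKGROUND

**Surrogate regression.** We observe $n$ i.i.d. pairs $(x_i,y_i)$. The target is $h^*(x)=\mathbb E[\psi_Y(y)\mid x]$, and the excess risk of an estimator is
$$\mathcal E(h)=\mathbb E_x\|h(x)-h^*(x)\|^2 .$$
Theorem 1 of El Ahmad et al. bounds $\mathcal E(h)^{1/2}$. A structured prediction is obtained by minimizing $\|h(x)-\psi_Y(y)\|$ over $y$.

**Sketched estimators.** For $Z\in\{X,Y\}$, let $R_Z\in\mathbb R^{m_Z\times n}$, $1\le m_Z\le n$, have i.i.d. standard Gaussian entries. The two matrices are independent of each other and of the data. Let $P_Z$ be the orthogonal projector onto the span of the vectors $\sum_j(R_Z)_{kj}\psi_Z(z_j)$, $k\le m_Z$. For $\lambda>0$, the SISOKR estimator is
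$$\tilde h(x)=P_Y\sum_{i=1}^n\alpha_i(x)\psi_Y(y_i),\qquad \alpha_i(x)=\tfrac1n\langle\psi_X(x_i),A\psi_X(x)\rangle, \tag{1}$$
where $A=P_X(P_X\hat CP_X+\lambda I)^{-1}P_X$.

A sketch of size $n$ has no effect. Thus SIOKR is the case $m_Y=n$, ISOKR is the case $m_X=n$, and IOKR is the case $m_X=m_Y=n$.

**Tuned risks.** For each method $\mathsf M$, let $\mathcal E^\star_{\mathsf M}$ be the infimum of $\mathbb E\,\mathcal E(\tilde h)$ over its penalty and sketch sizes. These may be chosen with full knowledge of the distribution. The expectation is over the sample and the sketches.

## 3 THEORETICAL ANALYSIS

The first three assumptions are those of El Ahmad et al., with normalized constants and with the capacity condition imposed on the inputs only.

**Assumption 1 (Attainability).** $h^*=H\psi_X$ with $\|H\|_{\rm HS}\le1$.

**Assumption 2 (Bounded kernels).** $\|\psi_X(x)\|\le1$ and $\|\psi_Y(y)\|\le1$ for all $x,y$.

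**Assumption 3 (Capacity).** $\operatorname{Tr}(C^\gamma)\le Q$, where $\gamma\in(0,1]$ and $Q\ge3$.

**Assumption 4 (Non-degeneracy).** For some $\sigma\in(0,1/4]$, we have $\mathbb E_x\|h^*(x)\|^2\ge\sigma^2$, and $\mathbb E[\|\psi_Y(y)-h^*(x)\|^2\mid x]\ge\sigma^2$ almost surely.

The first condition of Assumption 4 holds whenever the output kernel has mean at least $\sigma^2$ on two independent outputs. The noise covariance may depend arbitrarily on $x$. Under these assumptions $\mathcal E^\star_{\rm IOKR}\lesssim\varepsilon_n$, which is the usual minimax rate (Caponnetto and De Vito, 2007).

**Output sketching.** A *linear smoother* is an estimator $h(x)=\sum_i\alpha_i(x)\psi_Y(y_i)$ whose square-integrable weights depend only on the inputs and on independent randomness. Nearest neighbors, spectral methods and SIOKR are examples.

**Theorem 1 (Square-root law).** *Under Assumptions 2 and 4, let $h$ be a linear smoother and let $\varrho=\mathbb E[\mathcal E(P_Yh)\mid x_1,\dots,x_n]$. For every $m_Y$,*
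$$\mathbb E[\mathcal E(h)\mid x_1,\dots,x_n]\lesssim\varrho+n\varrho^2 .$$

*Proof sketch.* On average, $P_Y$ acts as a ridge filter of some strength $T$ on the output space. It divides the variance by at most order $1+T$, and it creates an error of order at least $T/n$ on the signal. See Appendix B.

**Comparison with tuned IOKR.** Define the following functions of $r\in[\lambda_0,\varepsilon_n]$.

| Method $\mathsf M$ | $\Lambda_{\mathsf M}(r)$ | Value for $\gamma=1$, $r=n^{-0.9}$ |
|---|---|---|
| SIOKR | $(r^{3-\gamma}/n)^{1/4}$ | $n^{-0.7}$ |
| ISOKR | $\min\{nr^2,\ \varepsilon_n\}$ | $n^{-0.8}$ |
| SISOKR | $\min\{nr^2+r^{1-\gamma/4},\ \varepsilon_n\}$ | $\asymp n^{-0.675}$ |

**Theorem 2 (Lower bound).** *Under Assumptions 1–4, let $\lambda_0\le r\le\varepsilon_n$. If method $\mathsf M$ has expected excess risk at most $r$ for some penalty and sketch sizes, then*
$$\mathcal E^\star_{\rm IOKR}\lesssim\Lambda_{\mathsf M}(r).$$

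*Proof sketch.* Theorem 1 controls the degrees of freedom of the input-sketched smoother. A leave-one-out argument shows that the output sketch cannot cancel its bias. We then combine three constraints on the input sketch: it must approximate $h^*$, avoid shrinking it, and retain little noise. See Appendix C.

**Theorem 3 (Sharpness).** *For each $\mathsf M$ and each $\lambda_0\le r\le\varepsilon_n$, there is a problem satisfying Assumptions 1–4 with*
$$\mathcal E^\star_{\mathsf M}\lesssim r\qquad\text{and}\qquad\mathcal E^\star_{\rm IOKR}\gtrsim\Lambda_{\mathsf M}(r).$$

The problems are described in Section 4 and analyzed in Appendix D. The SISOKR curve has three regimes. For $\gamma=1$, it is of order $r^{3/4}$ up to $r=n^{-4/5}$, then $nr^2$ up to $r=n^{-3/4}$, and $n^{-1/2}$ afterwards.

**Corollary 1 (Largest gain).** *Over all problems satisfying Assumptions 1–4,*
$$\sup\frac{\mathcal E^\star_{\rm IOKR}}{\max\{\mathcal E^\star_{\mathsf M},\lambda_0\}}\asymp
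\begin{cases} n^{\gamma/4}(\log n)^{-(1+\gamma)/4}&\text{for SIOKR},\\ n^{\gamma/(2+2\gamma)}&\text{for ISOKR and SISOKR}.\end{cases}$$

*Proof.* By Theorems 2 and 3 and the bound $\mathcal E^\star_{\rm IOKR}\lesssim\varepsilon_n$, it suffices to maximize $\Lambda_{\mathsf M}(r)/r$. For SIOKR the maximum is at $r=\lambda_0$. For ISOKR it is at $r=\sqrt{\varepsilon_n/n}$. The additional SISOKR term is $r^{-\gamma/4}\le n^{\gamma/4}\le n^{\gamma/(2+2\gamma)}$. ∎

A polynomial gain from the input sketch requires an irregular spectrum.

**Proposition 1 (Regular spectra).** *Under Assumptions 1–4, suppose that $N_1(t)\le\zeta N_2(t)$ for all $t\in(0,1]$, and let $r\ge\lambda_0$. If SIOKR attains risk $r$, then $\mathcal E^\star_{\rm IOKR}\lesssim\zeta r$. If SISOKR attains risk $r$, then $\mathcal E^\star_{\rm IOKR}\lesssim\zeta nr^2$.*

The condition holds with constant $\zeta$ when the eigenvalues of $C$ are of exact order $j^{-\beta}$, $\beta>1$. For such spectra, Gaussian input sketching cannot remove the saturation of ridge regression (Li et al., 2023).

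## 4 EXTREMAL EXAMPLES

**A family of problems.** Fix $\lambda_0\le s\le a\le1$ and an integer $1\le D\le s^{-\gamma}$. The input takes the values $\star,0,1,\dots,D$. With orthonormal vectors $e_\star,e_0,\dots,e_D$, set:

| $x$ | Probability | $\psi_X(x)$ | $g(x)$ |
|---|---|---|---|
| $\star$ | $1/3$ | $e_\star$ | $1/2$ |
| $0$ | $1/3$ | $\sqrt a\,e_0$ | $\sqrt a/2$ |
| $j\ge1$ | $1/(3D)$ | $\sqrt{Ds}\,e_j$ | $0$ |

The output space is a Euclidean unit ball with the linear kernel and orthonormal vectors $\omega_k$. Let
$$y=g(x)\,\omega_0+\tfrac12\xi\,\omega_k, \tag{2}$$
where $\xi$ is a random sign and $k$ is uniform on $\{1,\dots,n^6\}$, both independent of $x$ and of each other.

Here $C=\frac13\operatorname{diag}(1,a,s,\dots,s)$ and $g=\langle w^*,\psi_X\rangle$ with $w^*=(e_\star+e_0)/2$. Assumptions 1–4 follow. The inputs also satisfy the embedding condition of El Ahmad et al. in the form $\psi_X\otimes\psi_X\preceq3C^{1-\gamma}$, so adding it does not change the curves. As in minimax lower bounds, the problems depend on $n$ while the constants do not.

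**Source of the gain.** Ridge regression needs a small penalty to recover the signal at $x=0$. It then pays variance in each of the $D$ nuisance directions. An input sketch retains only $m_X$ directions, and $m_X\asymp1+Ds/a$ suffices to represent the signal with bounded norm. An output sketch retains a fraction $m_Y/n$ of the noise, at the price of an error of order $1/m_Y$.

**Remark 1 (Decoded risk).** In these problems decoding is the projection onto the ball, and the structured excess risk for the squared loss is $\mathcal E$ of the decoded estimator. IOKR predicts shrunken averages of outputs, which decoding leaves unchanged. Decoding cannot increase the error of $\tilde h$. Theorem 3 therefore also holds for the structured excess risk. Theorems 1 and 2 concern the surrogate risk only.

**Remark 2 (Other output sketches).** The square-root law does not hold for all sketch distributions. Appendix D gives a variant of (2) on which Gaussian ISOKR has risk at least of order $\sqrt{\varepsilon_n/n}$. On the same problem, output sub-sampling attains $O(\log n/n)$, as does the $p$-sparsified output sketch with $p=20/n$ used by El Ahmad et al. Dense sketches can thus be polynomially worse than sparse ones.

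## 5 CONCLUSION

Gaussian input and output sketches can each outperform tuned ridge regression by a polynomial factor, and Theorems 2 and 3 identify the extent of this effect. The output-sketch examples use noise spread over many directions. Determining the curves under an additional output capacity condition remains open, as does the case of dense non-Gaussian sketches.

## A PRELIMINARY RESULTS

**Lemma 1 (Gaussian projectors).** *Let $M\succeq0$ have finite rank, and let $\Pi$ project onto the span of $m$ independent $\mathcal N(0,M)$ vectors. There is $\kappa=\kappa(M,m)\ge0$ such that*
$$\mathbb E\Pi\succeq\tfrac16M(M+\kappa)^{-1},\qquad \mathbb E(I-\Pi)\succeq\tfrac16\kappa(M+\kappa)^{-1}.$$
*In particular, $\operatorname{Tr}[M(M+\kappa)^{-1}]\le6m$. If $m<\operatorname{rank}M$, then $\kappa>0$ and this trace is at least $m/4$. Otherwise $\kappa=0$, and $M(M+\kappa)^{-1}$ and $\kappa(M+\kappa)^{-1}$ denote the projectors onto the range and the kernel of $M$.*

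*Proof.* Only the case $m<\operatorname{rank}M$ needs proof. Let $a_k$ be the positive eigenvalues of $M$. In its eigenbasis, $\Pi$ projects onto the range of $M^{1/2}Z$, where $Z$ has independent rows $z_k\sim\mathcal N(0,I_m)$. Flipping the signs of rows shows that $\mathbb E\Pi$ is diagonal. Its entries $p_k$ lie in $(0,1)$.

*Step 1: comparing two coordinates.* Fix $i\ne j$ with $a_i\ge a_j$. For $\epsilon>0$, define
$$\Pi^\epsilon=M^{1/2}Z(Z^\top MZ+\epsilon I)^{-1}Z^\top M^{1/2},\qquad \Xi=(z_i,z_j)^\top\Big(\epsilon I+\sum_{k\ne i,j}a_kz_kz_k^\top\Big)^{-1}(z_i,z_j).$$
By Woodbury's identity, the $\{i,j\}$ block of $I-\Pi^\epsilon$ is $(I+\Delta^{1/2}\Xi\Delta^{1/2})^{-1}$, where $\Delta=\operatorname{diag}(a_i,a_j)$.

The law of $\Xi$ is invariant under rotations. Given its eigenvalues $\xi_1\ge\xi_2$, its eigenbasis therefore has a uniform angle $\theta$. Set
$$U=(1+a_i\xi_1)(1+a_j\xi_2)\ \ge\ U'=(1+a_i\xi_2)(1+a_j\xi_1).$$
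Then $\det(I+\Delta\Xi)=U\cos^2\theta+U'\sin^2\theta$, and
$$w:=\mathbb E_\theta\frac{U'\sin^2\theta}{U\cos^2\theta+U'\sin^2\theta}=\frac{\sqrt{U'}}{\sqrt U+\sqrt{U'}}\in\Big[\tfrac12\sqrt{U'/U},\ \tfrac12\Big].$$
Let $\phi(t)=t/(1+t)$. Inverting the $2\times2$ matrix shows that the averages of $\Pi^\epsilon_{ii}$ and $\Pi^\epsilon_{jj}$ over $\theta$ are
$$\pi_i=(1-w)\phi(a_i\xi_1)+w\phi(a_i\xi_2),\qquad\pi_j=(1-w)\phi(a_j\xi_2)+w\phi(a_j\xi_1).$$
Since $w\le1/2$, we have $\pi_i\ge\pi_j$. Moreover,
$$(1-\pi_i)\pi_j\ge\frac{w^2a_j\xi_1}{U'}\ge\frac{a_j\xi_1}{4U}=\frac{a_j}{4a_i}\phi(a_i\xi_1)\big(1-\phi(a_j\xi_2)\big)\ge\frac{a_j}{4a_i}\pi_i(1-\pi_j)\ge\frac{a_j}{4a_i}(\pi_i-\pi_j)^2 .$$
Take square roots and expectations, apply Cauchy–Schwarz, and let $\epsilon\to0$. This gives
$$p_i\ge p_j,\qquad(1-p_i)p_j\ge\frac{a_j}{4a_i}(p_i-p_j)^2. \tag{3}$$

Let $\kappa_1=\min\{4a_i(1-p_i):p_i\ge3/4\}$, with $\min\emptyset=\infty$. By definition, $1-p_i\ge\frac14\kappa/(a_i+\kappa)$ for all $i$ and all finite $\kappa\le\kappa_1$. If $\kappa_1<\infty$ and $p_j\le1/4$, then (3), applied to the minimizing $i$, gives $p_j\ge a_j/(4\kappa_1)$. Hence $p_j\ge\frac14a_j/(a_j+\kappa_1)$ for all $j$.

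*Step 2: fixing the scale.* Let $\kappa_2$ solve $\sum_ka_k/(a_k+\kappa_2)=m/4$. Fewer than $m/2$ eigenvalues exceed $\kappa_2$, and the others sum to at most $m\kappa_2/2$.

Fix $j$, and let $z$ be the component of $z_j$ orthogonal to $\{z_k:k\ne j,\ a_k>\kappa_2\}$. Then $\|z\|^2$ is chi-squared with more than $m/2$ degrees of freedom, so it exceeds $m/6$ with probability at least $1/2$. The vector $M^{1/2}Zz$ lies in the range of $\Pi$, and its $j$-th coordinate is $\sqrt{a_j}\|z\|^2$. Given $z$, its other coordinates have total mean square at most $\|z\|^2m\kappa_2/2$. Jensen's inequality yields
$$p_j\ge\mathbb E\frac{a_j\|z\|^2}{a_j\|z\|^2+m\kappa_2/2}\ge\frac16\cdot\frac{a_j}{a_j+\kappa_2}.$$
Take $\kappa=\min(\kappa_1,\kappa_2)$. ∎

**Covariance concentration.** We use Lemma 3.6 of Rudi et al. (2013), in the form given by its proof. If $9\log(n/\delta)/n\le t\le\|C\|$, then with probability at least $1-\delta$,
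$$\tfrac12C_t\preceq\hat C_t\preceq\tfrac32C_t. \tag{4}$$
Assumptions 1 and 4 give $\|C\|\ge\sigma^2$. Hence the event $\mathcal C$ that (4) holds for all $t\ge\lambda_0$ has probability at least $1-n^{-3}$.

**The ridge benchmark.** Let $B(t)=\|tHC_t^{-1}C^{1/2}\|_{\rm HS}^2\le t$. The function $B$ increases from zero, while $N_2$ decreases to zero. We can therefore define $u>0$ and $\eta$ by
$$\eta=B(u)=N_2(u)/n.$$
We have $\eta\le u$ and $n\eta\le Qu^{-\gamma}$, so $\eta\lesssim\varepsilon_n$.

**Lemma 2.** $\mathcal E^\star_{\rm IOKR}\lesssim\eta+\lambda_0$.

*Proof.* Take $\lambda=\max(u,\lambda_0)$, so that $B(\lambda)+N_2(\lambda)/n\le2\eta+\lambda_0$. The squared bias given the inputs is $\|\lambda H\hat C_\lambda^{-1}C^{1/2}\|_{\rm HS}^2\le1$. Put $\Theta=\lambda HC_\lambda^{-1}(C-\hat C)C_\lambda^{-1/2}$. The resolvent identity on $\mathcal C$, and the variance formula for an i.i.d. average, give respectively
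$$\big|\,\|\lambda H\hat C_\lambda^{-1}C^{1/2}\|_{\rm HS}-B(\lambda)^{1/2}\big|\le2\|\Theta\|_{\rm HS},\qquad\mathbb E\|\Theta\|_{\rm HS}^2\le\frac{B(\lambda)}{n\lambda}. \tag{5}$$
So the expected squared bias is $\lesssim B(\lambda)+n^{-3}$.

For the variance, let $\hat C'=\hat C-\psi_X(x_1)\otimes\psi_X(x_1)/n$. By Sherman–Morrison and independence, the expected variance is at most
$$\tfrac1n\mathbb E\|C^{1/2}\hat C_\lambda^{-1}\psi_X(x_1)\|^2\le\tfrac1n\mathbb E\|C^{1/2}(\hat C'+\lambda I)^{-1}C^{1/2}\|_{\rm HS}^2 .$$
On $\mathcal C$ we have $\hat C'+\lambda I\succeq C_\lambda/3$. The right side is thus at most $9N_2(\lambda)/n+n^{-2}$. ∎

**A formula for the weights.** For any input sketch,
$$A=\hat C_\lambda^{-1/2}\,\Pi\,\hat C_\lambda^{-1/2}, \tag{6}$$
where $\Pi$ projects onto $\hat C_\lambda^{1/2}\operatorname{ran}P_X$. Consequently, if $C\preceq2\hat C_\lambda$, the weights (1) satisfy
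$$\mathbb E_x\Big(\sum_i\beta_i\alpha_i(x)\Big)^2\le\frac2n\sum_i\beta_i^2\qquad(\beta\in\mathbb R^n). \tag{7}$$

## B OUTPUT SKETCHING

We condition on the inputs and write $y_i$ for $\psi_Y(y_i)$. Norms and inner products of functions are taken in $L^2$, with respect to the test point and the auxiliary randomness of the weights. Operators on $\mathcal H_Y$ act pointwise. Set
$$\epsilon_i=y_i-h^*(x_i),\quad b=\sum_i\alpha_ih^*(x_i)-h^*,\quad e=\sum_i\alpha_i\epsilon_i,\quad v=b+e,\quad V=\sum_i\|\alpha_i\|^2 .$$
Then
$$\|b\|^2+\sigma^2V\le\mathbb E\|v\|^2\le\|b\|^2+V. \tag{8}$$

**Proof of Theorem 1.** Let $Y\beta=\sum_i\beta_iy_i$ and $\Gamma=YY^*$, so that $\operatorname{Tr}\Gamma\le n$. Apply Lemma 1 to $(\Gamma,m_Y)$. Round the resulting $\kappa$ down to an integer power of two, leaving zero unchanged, and call the result $T$. The lower bound on the trace gives $T\le4n$. Put $J=T(\Gamma+T)^{-1}$ and note that
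$$J\Gamma J=TJ(I-J). \tag{9}$$

Let $\Phi$ be the risk of $P_Yh$ given the whole sample, so that $\mathbb E\Phi=\varrho$. The error is the orthogonal sum $P_Yv-(I-P_Y)h^*$. By Lemma 1,
$$\Psi:=\langle v,(I-J)v\rangle+\langle h^*,Jh^*\rangle\le12\Phi .$$
Since $J\succeq T/(5n)$, Assumption 4 gives $T\le5n\Psi/\sigma^2$.

Now use $v=Y\alpha-h^*$ and (9):
$$\|v\|^2=\langle v,(I-J)v\rangle-\langle v,Jh^*\rangle+\langle Y^*Jv,\alpha\rangle\le\Psi+\|v\|\sqrt\Psi+\sqrt{T\Psi V}.$$
It follows that
$$\|v\|^2\le3\Psi+2\sqrt{T\Psi V}. \tag{10}$$
The bound on $T$ gives $\|v\|^2\lesssim\Phi(1+\sqrt{nV})$. Taking expectations and using (8),
$$\|b\|^2+V\lesssim\varrho+\varrho\sqrt{nV}.$$
By Young's inequality, $\|b\|^2+V\lesssim\varrho+n\varrho^2$. ∎

The bias admits a stronger bound. Its proof must account for the dependence of $P_Y$ on the noise.

**Lemma 3.** *For the weights (1), on $\mathcal C$ and for $\lambda\ge\lambda_0$, we have $\|b\|^2\lesssim\varrho+\lambda_0$.*

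*Proof.* By (7) and (4),
$$\Big\|J^{1/2}\sum_i\alpha_ih^*(x_i)\Big\|^2\le2\|J^{1/2}H\hat C^{1/2}\|_{\rm HS}^2\le3\Psi+\lambda_0.$$
Hence $\langle b,Jb\rangle\lesssim\Psi+\lambda_0$. Let $b_i\in\mathcal H_Y$ be the mean of $\alpha_ib$ over the test point and $R_X$. By (7) and duality, $\sum_i\|b_i\|^2\le2\|b\|^2/n$.

First consider a deterministic $T\ge1$. Let $J^i$ and $J^{ik}$ denote $J$ with the indicated outputs removed from $\Gamma$. The resolvent identity reads $J-J^i=-T^{-1}Jy_iy_i^*J^i$. Define
$$g_i=\langle b_i,(I-J^i)\epsilon_i\rangle,\qquad S_T=\sum_ig_i.$$
Using $|\langle y_i,J^i\epsilon_i\rangle|\le2$, Cauchy–Schwarz and (9), we obtain
$$|\langle b,(I-J)e\rangle-S_T|\le\frac2T\sqrt V\,\|Y^*Jb\|\le2\sqrt{V/T}\,\langle b,Jb\rangle^{1/2}. \tag{11}$$

Let $g_i^k$ be $g_i$ with $J^{ik}$ in place of $J^i$. Both are centered given all outputs other than $y_i$, and $g_i^k$ does not depend on $y_k$. Thus, for $i\ne k$,
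$$\mathbb E[g_ig_k]=\mathbb E[(g_i-g_i^k)(g_k-g_k^i)].$$
The resolvent identity and (9) also give
$$\sum_{k\ne i}(g_i-g_i^k)^2\le\frac4{T^2}\sum_{k\ne i}\langle b_i,J^iy_k\rangle^2\le\frac4T\|b_i\|^2.$$
Since $\mathbb Eg_i^2\le\|b_i\|^2$, we conclude that $\mathbb ES_T^2\le10\|b\|^2/n$. Summing over the powers of two in $[1,4n]$ gives $\mathbb E\max_TS_T^2\lesssim\lambda_0\|b\|^2$.

We return to the random $T$. The summands of $e$ are independent and centered, with norms at most $2\|\alpha_i\|$. Therefore $\mathbb E\|v\|^4\lesssim(\|b\|^2+V)^2$. By (8) and Paley–Zygmund, $\|v\|^2\gtrsim\|b\|^2+V$ with probability bounded below. Markov's inequality then provides a realization of the outputs for which, in addition,
$$\Psi\lesssim\varrho,\qquad\max_TS_T^2\lesssim\lambda_0\|b\|^2.$$
For this realization, (10) implies $\|b\|^2+V\lesssim\varrho(1+T)$. This proves the lemma if $T<1$.

If $T\ge1$, then $V/T\lesssim\varrho$. Insert (11) into
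$$\|b\|^2=\langle b,Jb\rangle+\langle b,(I-J)v\rangle-\langle b,(I-J)e\rangle .$$
We get $\|b\|^2\lesssim\varrho+\lambda_0+\|b\|\sqrt{\varrho+\lambda_0}$, which proves the claim. ∎

## C COMPARISON WITH TUNED IOKR

Fix a penalty and sketch sizes with $\mathbb E\,\mathcal E(\tilde h)\le r$, where $r\ge\lambda_0$. Write $m=m_X$. Put $\bar r=r$ if $m_Y=n$, and $\bar r=nr^2\ge r$ otherwise. We prove that, for a sufficiently large constant $K$,
$$\eta\ge K\bar r\quad\Longrightarrow\quad m<n\ \text{ and }\ n\eta^4\lesssim\bar r\,r^{2-\gamma}. \tag{12}$$
Together with Lemma 2 and $\eta\lesssim\varepsilon_n$, this gives all three cases of Theorem 2.

Assume $\eta\ge K\bar r$. No hidden constant below depends on $K$. Define
$$L=\eta/u^2,\qquad\tau=\sqrt{r/L}.$$
Since $r\le\eta\le u$, we have $L\le1/\eta$ and $r\le\tau\le u$.

**Step 1: choosing typical inputs.** Let $(s_j,\hat e_j)$ be the eigenpairs of $\hat C$ with $s_j>0$. Set
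$$c_j=\langle\hat e_j,C\hat e_j\rangle,\qquad\bar s_j=\min(s_j,c_j),\qquad f_j^2=s_j\|H\hat e_j\|^2,$$
$$\hat N(t)=\sum_j\min\Big(1,\frac{\bar s_js_j}{t^2}\Big),\qquad\hat B(t)=\sum_j\frac{t^2f_j^2}{(s_j+t)^2}.$$
On $\mathcal C$, we have $\bar s_j\ge s_j/3$ whenever $s_j\ge\lambda_0$. Let also $F=C^{1/2}H^*$ and $M'=C^{1/2}\hat CC^{1/2}$.

With positive probability, the inputs satisfy $\mathcal C$ and the following four properties:

- (a) $\varrho\lesssim r$, $\ \sum_js_j^\gamma\lesssim1$, and $\operatorname{Tr}(\hat C\hat C_\tau^{-1})\lesssim N_1(\tau)$;
- (b) $\hat N(t)\gtrsim N_2(t)$ for $t\in\{\tau,u\}$;
- (c) $\hat B(u)\gtrsim\eta$;
- (d) $u^2\langle F,(M'+u^2)^{-1}F\rangle_{\rm HS}\gtrsim\eta$.

We check that each fails with small probability. Property (a) follows from Markov's inequality and concavity of the two trace functionals.

For (b), put $q_j=\langle\hat e_j,CC_t^{-2}\hat e_j\rangle$. The sum $\sum_js_jq_j=\operatorname{Tr}(\hat CCC_t^{-2})$ is an average of $n$ i.i.d. variables in $[0,1/t]$ with mean $N_2(t)\ge n\eta$. By Chebyshev's inequality, it is at least $N_2(t)/2$ except with probability $4/(ntN_2(t))$. Since $\sum_jt^2q_j^2\le N_2(t)$, the indices with $4s_j\le t^2q_j$ contribute at most $N_2(t)/4$. For the others, $q_j\le4\bar s_j/t^2$, and (4) gives $s_jq_j\le3/2$. Hence $\hat N(t)\ge N_2(t)/16$.

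For (c), equation (5) shows that on $\mathcal C$, except with probability $16/(nu)$,
$$\eta/4\le\|uH\hat C_u^{-1}C^{1/2}\|_{\rm HS}^2\le2\hat B(u)+\lambda_0 .$$

For (d), put $F'=u^2C_u^{-2}F$. Then $\langle F,F'\rangle_{\rm HS}=\eta$. Since $\mathbb EM'=C^2$, we also have $\mathbb E\langle F',(M'+u^2)F'\rangle_{\rm HS}\le u^2\eta$. Markov's inequality and Cauchy–Schwarz give (d).

Fix such inputs and set $d=nV$. By Appendix B, or directly by (8) when $m_Y=n$,
$$\|b\|^2+d/n\lesssim\bar r,\qquad\text{and}\qquad\|b\|^2\lesssim r\ \text{ if }\lambda\ge\lambda_0. \tag{13}$$

**Step 2: the sketch must approximate the target.** Write $\tilde h=\tilde H\psi_X$. The range of $C^{1/2}\tilde H^*$ lies in $C^{1/2}\operatorname{ran}P_X$, which is spanned by $m$ independent $\mathcal N(0,M')$ vectors. Let $\kappa'=\kappa(M',m)$. Lemma 1 and (d) give
$$r\gtrsim\varrho\ge\tfrac16\langle F,\kappa'(M'+\kappa')^{-1}F\rangle_{\rm HS}\gtrsim\min(1,\kappa'/u^2)\,\eta .$$
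For large $K$, this forces $\kappa'\lesssim\tau^2$. Thus $\operatorname{Tr}[M'(M'+\tau^2)^{-1}]\lesssim m$.

The operator $\hat C^{1/2}C\hat C^{1/2}$ has the same nonzero spectrum as $M'$, and its diagonal entries are $c_js_j$. By (4), its compression to the indices with $s_j>\tau$ is at least $\tau^2/3$. Its compression to the remaining indices is at most $3\tau^2$. Eigenvalue interlacing gives $\#\{j:s_j>\tau\}\lesssim m$ and $\sum_{s_j\le\tau}c_js_j\lesssim m\tau^2$. Therefore
$$n\eta\lesssim\hat N(u)\le\hat N(\tau)\lesssim m. \tag{14}$$

**Step 3: the sketch must not shrink the target.** The projector $\Pi$ in (6) is a Gaussian projector for $\hat C\hat C_\lambda$, whose eigenvalues are $a_j=s_j(s_j+\lambda)$. Let $\kappa$ and $p_j=\mathbb E\Pi_{jj}$ be as in Lemma 1.

We have $b=H(\hat CA-I)\psi_X$, and $\mathbb E[\hat CA]$ is diagonal with entries $p_js_j/(s_j+\lambda)$. Jensen's inequality and (4) give
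$$\sum_jf_j^2\Big(1-\frac{p_js_j}{s_j+\lambda}\Big)^2\lesssim\|b\|^2+\lambda_0 .$$
By Lemma 1, it follows that
$$\sum_jf_j^2\left[\frac{\lambda^2}{(s_j+\lambda)^2}+\frac{\kappa^2}{(a_j+\kappa)^2}\right]\lesssim\|b\|^2+\lambda_0. \tag{15}$$
We deduce three bounds:
$$\lambda\lesssim\tau,\qquad L^2\kappa\lesssim1,\qquad L^2\lambda\kappa\lesssim r. \tag{16}$$

The first is immediate if $\lambda<\lambda_0$. Otherwise, (c), (13) and (15) give $\min(1,\lambda^2/u^2)\eta\lesssim\hat B(\lambda)\lesssim r$, and it follows for large $K$.

For the other two, let $\mathcal J=\{j:s_j^2>\lambda s_j+\kappa\}$. Outside $\mathcal J$ the bracket in (15) is at least $1/16$, so $\sum_{j\notin\mathcal J}f_j^2\lesssim\bar r$. For large $K$, property (c) and (15) then yield
$$L\lesssim\sum_{\mathcal J}f_j^2s_j^{-2},\qquad\sum_{\mathcal J}f_j^2\big(\lambda^2s_j^{-2}+\kappa^2s_j^{-4}\big)\lesssim\|b\|^2+\lambda_0 .$$
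Assumption 1 gives $\sum_jf_j^2/s_j\le1$. By Hölder's inequality,
$$L^3\lesssim\sum_{\mathcal J}f_j^2s_j^{-4},\qquad L^2\lesssim\sum_{\mathcal J}f_j^2s_j^{-3}.$$
The former implies $L^3\kappa^2\lesssim\bar r\le\eta\le1/L$, which is the second bound in (16). If $\lambda<\lambda_0$, the third bound follows from the second. If $\lambda\ge\lambda_0$, it follows from the latter inequality, (13), and $2\lambda\kappa s_j^{-3}\le\lambda^2s_j^{-2}+\kappa^2s_j^{-4}$.

**Step 4: the sketch must retain little noise.** We have $d=\mathbb E\operatorname{Tr}(CA\hat CA)$. Sign symmetry makes $\mathbb E[A\hat CA]$ diagonal, so
$$d=\sum_{j,k}\frac{c_j}{s_j+\lambda}\cdot\frac{s_k}{s_k+\lambda}\,\mathbb E\Pi_{jk}^2 .$$
Let $\bar W=\operatorname{diag}(\bar s_j/(s_j+\lambda))$. The last expression dominates its diagonal terms. It also dominates $\mathbb E\|\Pi\bar W\Pi\|_{\rm HS}^2\ge(\mathbb E\operatorname{Tr}\bar W\Pi)^2/m$. Thus
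$$\sum_j\frac{\bar s_js_j}{(s_j+\lambda)^2}\,p_j^2\le d,\qquad\sum_j\frac{\bar s_j}{s_j+\lambda}\,p_j\le\sqrt{md}. \tag{17}$$

Let $t\in\{\tau,u\}$, so that $\lambda\lesssim t$. Indices with $a_j\ge\kappa$ have $p_j\ge1/12$. By the first part of (17), they contribute $\lesssim d$ to $\hat N(t)$. The other indices have $p_j\ge a_j/(12\kappa)$. By the second part, their terms $\bar s_js_j$ sum to at most $12\kappa\sqrt{md}$. Hence
$$\hat N(t)\lesssim d+\kappa\sqrt{md}/t^2. \tag{18}$$
Take $t=u$, and recall that $d\lesssim n\eta/K$. For large $K$,
$$n\eta u^2\lesssim\kappa\sqrt{md},\qquad\text{that is,}\qquad n^2\eta^4\lesssim L^2\kappa^2m\,d. \tag{19}$$
In particular $\kappa>0$, so $m<n$.

**Step 5: using the capacity condition.** Lemma 1 gives $m/4\le\sum_ja_j/(a_j+\kappa)$. For $s_j>\tau$, we have $\bar s_j/(s_j+\lambda)\gtrsim1$. By (17), these indices contribute $\lesssim\sqrt{md}$ to the sum. By (14), this contribution is at most $m/8$ for large $K$. Therefore
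$$m\kappa\le8\sum_{s_j\le r}a_j+8\sum_{r<s_j\le\tau}a_j. \tag{20}$$

If the first sum is the larger, (16) and (a) give
$$L^2\kappa^2m\lesssim\sum_{s_j\le r}\big(L^2\kappa s_j^2+L^2\lambda\kappa s_j\big)\lesssim r\sum_{s_j\le r}s_j\lesssim r^{2-\gamma}.$$

If the second is the larger, use $a_j\lesssim\tau s_j$. There are $\lesssim r^{-\gamma}$ indices in that sum by (a), and their $s_j^2$ sum to $\lesssim m\tau^2$ by (14). Cauchy–Schwarz gives $m\kappa\lesssim\tau^2\sqrt{mr^{-\gamma}}$, so again
$$L^2\kappa^2m\lesssim L^2\tau^4r^{-\gamma}=r^{2-\gamma}.$$

Substituting into (19), with $d\lesssim n\bar r$, proves (12) and Theorem 2. ∎

**Proof of Proposition 1.** By Lemma 2 we may assume $\eta\ge K\bar r$. Then $\tau\le u\le1$, because $1\le N_2(u)\le1/u$. From (20), (a) and (b),
$$m\kappa\lesssim\tau\sum_{s_j\le\tau}s_j\lesssim\tau^2N_1(\tau)\lesssim\zeta\tau^2\hat N(\tau).$$
By (14), $\kappa\sqrt m\lesssim\zeta\tau^2\hat N(\tau)^{1/2}$. Equation (18) at $t=\tau$ now gives $\hat N(\tau)\lesssim\zeta^2d$. Finally, (19) gives $n\eta u^2\lesssim\zeta^2\tau^2d$. Thus $\eta^2\lesssim\zeta^2r\bar r\le\zeta^2\bar r^2$. ∎

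## D ANALYSIS OF THE EXAMPLES

Let $\mathcal G$ be the event that every input value occurs between $1/2$ and $3/2$ times its expected count, and that the sampled indices $k$ in (2) are distinct. Each expected count is at least $n\lambda_0/3$, since $Ds\le1$. Chernoff's inequality and a union bound give $\mathbb P(\mathcal G^c)\le n^{-3}$.

We use penalties $\lambda\ge\lambda_0$ for the sketched estimators. Since $\|\tilde H\|_{\rm HS}^2\le1/\lambda$, the event $\mathcal G^c$ contributes $O(n^{-2})$ to their risks. When the counts are as in $\mathcal G$, the matrix $\hat C$ is diagonal and $C/2\preceq\hat C\preceq3C/2$.

**Risk of IOKR.** For any $\lambda>0$, the bias at $x=0$ and the variance at $x\ge1$ give a risk of order at least
$$a\min(1,\lambda^2/a^2)+\frac Dn\min(1,s^2/\lambda^2).$$
Considering $\lambda\ge a$, $\lambda\le s$ and $s<\lambda<a$ separately,
$$\mathcal E^\star_{\rm IOKR}\gtrsim\min\Big\{a,\ \frac Dn,\ s\sqrt{\frac D{an}}\Big\}. \tag{21}$$

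**Effect of the output sketch.** Take $m_Y=\lceil1/r\rceil+2$. On $\mathcal G$, we have $Y\beta=\langle\mathbf g,\beta\rangle\omega_0+\frac12U\beta$. Here $\mathbf g=(g(x_i))_i$ satisfies $\|\mathbf g\|^2\ge n/24$, and $U$ is an isometry with range orthogonal to $\omega_0$.

Let $\Pi_R$ project onto the row space of $R_Y$, a uniformly random $m_Y$-dimensional subspace of $\mathbb R^n$. The range of $P_Y$ lies in $\mathbb R\omega_0\oplus U\operatorname{ran}\Pi_R$. Hence
$$\mathbb E\|P_Ye\|^2\le\tfrac14\mathbb E\|\Pi_R\alpha\|^2=\frac{m_Y}{4n}V .$$
The choice $\beta=\Pi_R\mathbf g/\|\Pi_R\mathbf g\|^2$, and the inverse moment of a Beta variable, give
$$\mathbb E\|(I-P_Y)\omega_0\|^2\le\mathbb E\frac1{4\|\Pi_R\mathbf g\|^2}=\frac{n-2}{4(m_Y-2)\|\mathbf g\|^2}\le6r.$$
The risk is therefore $\lesssim r+\|b\|^2+V/(nr)$. We have shown that
$$\|b\|^2\lesssim r\ \text{ and }\ nV\lesssim n^2r^2\quad\Longrightarrow\quad\mathbb E\,\mathcal E(\tilde h)\lesssim r. \tag{22}$$

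**Sharpness for ISOKR.** Take $a=s=\min(nr^2,\varepsilon_n)$, $D=\lfloor na\rfloor$ and $\lambda=\sqrt{ra}$. Then $D\le s^{-\gamma}$, because $s\le\varepsilon_n$. Without an input sketch, $\|b\|^2\lesssim\lambda^2/a=r$ and $nV\lesssim D\le n^2r^2$. Equation (22) gives risk $\lesssim r$, while (21) gives $\mathcal E^\star_{\rm IOKR}\gtrsim a$.

This proves Theorem 3 for ISOKR. It also proves it for SISOKR when $nr^2\ge r^{1-\gamma/4}$.

**Effect of the input sketch.** Let $D=\lfloor r^{-\gamma}\rfloor$ and $1\le d_0\le D$. Take
$$s=r,\qquad a=r\sqrt{D/d_0},\qquad\lambda=\sqrt{ra},\qquad m_X=10+\lceil Dr/a\rceil .$$
Then $r\le\lambda\le a\le1$ and $m_X\le n$. We claim that, on $\mathcal G$,
$$\|b\|^2\lesssim r,\qquad nV\lesssim d_0. \tag{23}$$

For the variance, let $W=\hat C\hat C_\lambda^{-1}$. All but two of its eigenvalues are at most $r/\lambda$, and $\Pi$ has rank at most $m_X$. By (6) and interlacing,
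$$nV\le2\,\mathbb E\|\Pi W\Pi\|_{\rm HS}^2\le4+2m_Xr^2/\lambda^2\lesssim1+Dr^2/a^2\lesssim d_0 .$$

For the bias, split the coordinates into a head $\mathrm h=\{\star,0\}$ and a tail $\mathrm t=\{1,\dots,D\}$. The noiseless ridge solution $\hat w=Ww^*$ is supported on the head. It satisfies $\|\hat w\|\le1$ and $\|C^{1/2}(\hat w-w^*)\|^2\lesssim\lambda^2/a=r$. By (6), the noiseless sketched solution $\tilde w=A\hat Cw^*$ is the $\hat C_\lambda$-orthogonal projection of $\hat w$ onto $\operatorname{ran}P_X$. It remains to bound $\delta=\tilde w-\hat w$.

Write $\operatorname{ran}P_X=\operatorname{ran}(\hat C^{1/2}Z)$ with $Z$ standard Gaussian, and set
$$G=\hat C_{\rm t}^{1/2}Z_{\rm t}Z_{\rm h}^\dagger\hat C_{\rm h}^{-1/2}.$$
For every head vector $z$, the vector $(z,Gz)$ belongs to $\operatorname{ran}P_X$. Each of the two columns of $Z_{\rm h}^\dagger$ has squared norm distributed as $1/\chi^2_{m_X-1}$, independently of $Z_{\rm t}$. Consequently,
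$$\mathbb E\|G\|^4\lesssim\frac{(\operatorname{Tr}\hat C_{\rm t})^2}{a^2(m_X-3)(m_X-5)}\lesssim1.$$

Comparing $\tilde w$ with $(\hat w,G\hat w)$ gives $\lambda\|\delta_{\rm t}\|^2\le2\lambda\|G\|^2$. Orthogonality of $\delta$ to all vectors $(z,Gz)$ gives
$$(\hat C_{\rm h}+\lambda I)\delta_{\rm h}=-G^*(\hat C_{\rm t}+\lambda I)\delta_{\rm t},$$
and the right side has norm $\lesssim\lambda\|G\|^2$. It follows that
$$\|C^{1/2}\delta\|^2\lesssim r\|G\|^2+\frac{\lambda^2}a\|G\|^4=r\big(\|G\|^2+\|G\|^4\big).$$
Taking expectations proves (23).

For these parameters, the last term of (21) equals $(r^2Dd_0/n^2)^{1/4}$. It is the smallest of the three, up to constants, whenever
$$d_0^3\lesssim n^2r^2D\qquad\text{and}\qquad n^2r^2d_0\lesssim D^3. \tag{24}$$

**Sharpness for SIOKR.** Since $r\le\varepsilon_n$, we have $nr\le2D$. Take $d_0=\min(D,nr)\asymp nr$. Then (24) holds, and $\mathcal E^\star_{\rm IOKR}\gtrsim(r^{3-\gamma}/n)^{1/4}$. By (8) and (23), SIOKR has risk $\lesssim r$.

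**Sharpness for SISOKR.** The remaining case is $nr^2<r^{1-\gamma/4}$, which implies $(nr)^4\le2D$. Take $d_0=\min(D,n^2r^2)\asymp n^2r^2$. Again (24) holds, and $\mathcal E^\star_{\rm IOKR}\gtrsim r^{1-\gamma/4}$. By (22) and (23), SISOKR has risk $\lesssim r$. This completes the proof of Theorem 3. ∎

**Proof of Remark 2.** Take $a=s=\varepsilon_n$ and $D=\lfloor n\varepsilon_n\rfloor$. When $x=\star$, replace $\omega_k$ in (2) by a fixed new direction $\omega_\star$. Bound (21) is unchanged, so Theorem 2 gives $\mathcal E^\star_{\rm ISOKR}\gtrsim\sqrt{\varepsilon_n/n}$ for Gaussian sketches.

Now let each row of $R_Y$ either select one uniform index, or have entries that are independently nonzero with probability $20/n$. Except with exponentially small probability, each of the two outputs $(\omega_0\pm\omega_\star)/2$ occurs at least $n/12$ times. Each row then selects exactly one sample, equal to a prescribed one of these two outputs, with probability bounded below. With $m_Y$ a large multiple of $\log n$, we thus have $\omega_0\in\operatorname{ran}P_Y$ except with probability $O(n^{-3})$.

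Take $m_X=n$ and $\lambda=\sqrt{\lambda_0\varepsilon_n}$, so that $\|b\|^2\lesssim\lambda_0$ on $\mathcal G$. The noise along $\omega_\star$ contributes $O(1/n)$. Any other noise retained by $P_Y$ comes from samples in the support of $R_Y$, whose expected number is $O(\log n)$. By (7), each contributes at most $2/n$. The total risk is $O(\log n/n)$. ∎

## E CONTRIBUTIONS AND PREVIOUS WORKS

The estimators and Assumptions 1–3 are those of El Ahmad et al. (2024). Rudi et al. (2015) developed the view of sketch size as a regularization parameter. Brogat-Motte et al. (2022) identified diffuse output noise as a setting in which projection helps. Their projection is learned, and their comparison is between upper bounds of the same order in $n$. The comparisons above are between actual risks, and they are two-sided.

Several proof ideas have earlier sources:

1. Approximating a mean Gaussian projector by a ridge filter is due to Dereziński et al. (2020) and Dereziński and Rebrova (2022, Theorem 3.8). Those results are more precise, but require a large stable rank. Lemma 1 gives constant factors for every spectrum and sketch size.
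2. Lemma 2 follows standard analyses of ridge regression (Hsu et al., 2014; Mourtada and Rosasco, 2022). The second-moment calculation in Lemma 3 is of the kind used for stable algorithms (Feldman and Vondrák, 2018).
3. The pseudo-inverse construction in Appendix D comes from Halko et al. (2011). Wu et al. (2025) use a spike with a flat tail to separate other estimators.

To our knowledge, the square-root law, the three curves $\Lambda_{\mathsf M}$ and their attainment are new.
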